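# A Correction and a Short Proof of Neural Collapse for Contrastive Learning on Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Maity, Agarwal, Yurochkin and Sun state that, on a stochastic block model with $K$ blocks, the unit vectors in $\mathbb R^d$ minimizing the contrastive loss converge to one point per block. We show that this theorem is false as stated, by a two-block example that works for every $d\ge2$. The missing hypothesis is that the limiting $K$-point objective has the same minimum over the unit ball as over the unit sphere. Under this hypothesis we give a short proof of the full conclusion, almost surely and uniformly over the nodes. It uses Hoeffding's inequality, Jensen's inequality, and a comparison in which one node is moved. For $d>K$ the hypothesis is also necessary, so in these dimensions the proof covers every model for which the conclusion is true.

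## 1 Introduction

Minimizers of contrastive learning (CL) losses often send all samples of a class to one vector, a behavior called *neural collapse* (Papyan et al., 2020; Fang et al., 2021). It is well understood when positive pairs always share a class. Less is known when positive pairs can cross classes, although that is the case relevant to confusion between similar groups.

Maity et al. (2024) model this case by a stochastic block model (SBM). Their main theorem asserts that collapse occurs whenever every block has positive expected degree, and that the limit points minimize a weighted $K$-point loss. No proof of that statement is possible, because it is false. We correct it and prove the corrected version by a simpler argument.

A small example shows the obstruction. Take two blocks with within-block edge probabilities $0.6$ and $0.3$ and cross probability $0.1$. The loss favors a larger inner product within the denser block than within the sparser one. Collapsed unit vectors cannot provide this, since both inner products equal one. At temperature one and in any dimension $d\ge3$, the optimal representations therefore keep a positive within-block variance. The paper proceeds in three steps.

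1. Section 2 gives a counterexample that can be checked by hand and locates the gaps in the original argument.
2. Section 3 states the corrected theorem and its converse. The proof is in Appendix A.
3. Section 4 decides the new hypothesis for several families of models.

### 1.1 Related works

The closest work is Maity et al. (2024), whose **reduction to block means by Jensen's inequality** we keep. We know of no other proof of their theorem and of no earlier counterexample. Related reductions appear in Fang et al. (2021), Graf et al. (2021) and Jiang et al. (2023). Nguyen et al. (2026) treat imbalanced classes with positive pairs confined to a class. They exploit convexity in the Gram matrix of the class means, as we do for the converse and the examples. Vock et al. (2026) prove collapse for deterministic weights equal to $1$ within classes and a constant between classes, under conditions on dimension and temperature.

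For **embeddings of random graphs**, Davison et al. (2023) prove mean-square convergence of node2vec on block models. They use the negative-sampling loss and impose no unit-norm constraint. Our union bound over sign vectors is standard; see, for example, Guédon and Vershynin (2016).

Viewing the loss as a **functional of a distribution on the sphere** follows Wang and Isola (2020). Chen et al. (2022) compare collapsed and split classes for a different contrastive loss. Testing optimality by moving one point is a familiar device in the study of minimal-energy configurations.

## 2 Optimal representations need not collapse

### 2.1 Setup

**Model:** Fix $K$, $d$, a temperature $\tau=1/\beta>0$, a probability vector $\Pi=(\pi_k)$ and a symmetric matrix $A=(\alpha_{kl})\in[0,1]^{K\times K}$. The labels $Y_1,\dots,Y_n$ are i.i.d. with law $\Pi$. Given the labels, the edges $e_{ij}=e_{ji}$, $i<j$, are independent Bernoulli$(\alpha_{Y_iY_j})$. The loops $e_{ii}\in\{0,1\}$ and the coupling between different $n$ are arbitrary. Blocks with $\pi_k=0$ play no role and are discarded. As in the original theorem, we assume throughout that
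$$D_k=\sum_l\pi_l\alpha_{kl}>0\quad\text{for all }k.$$
Put $w_{kl}=\alpha_{kl}/D_k$ and $N_i=\sum_je_{ij}$. Almost surely, all the degrees $N_i$ are positive for large $n$ (Lemma 3).

**Losses:** Let $\mathbb S$ and $\mathbb B$ be the unit sphere and the closed unit ball of $\mathbb R^d$. The optimal representations $V^\star=(v_i^\star)$ minimize over $\mathbb S^n$ the loss
$$L_n(V)=\frac1n\sum_i\Big[-\frac{\beta}{N_i}\sum_je_{ij}v_i^\top v_j+\log\Big(\frac1n\sum_je^{\beta v_i^\top v_j}\Big)\Big].\tag{1}$$
For $h=(h_1,\dots,h_K)$, the $K$-point objective is
$$F(h)=-\beta\sum_{k,l}\pi_k\pi_lw_{kl}h_k^\top h_l+\sum_k\pi_k\log Z_h(h_k),\qquad Z_h(x)=\sum_l\pi_le^{\beta x^\top h_l}.\tag{2}$$
For $C\in\{\mathbb S,\mathbb B\}$, let $F_C$ be the minimum of $F$ over $C^K$ and $\mathcal H_C$ the set of minimizers.

**The claim:** Maity et al. (2024, Section 3.2) assert that, as $n\to\infty$, every $v_i^\star$ converges almost surely to $h^\star_{Y_i}$, where $h^\star\in\mathcal H_{\mathbb S}$. Both losses are rotation invariant, so we allow $h^\star$ to depend on $n$ and write the claim as
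$$\min_{h\in\mathcal H_{\mathbb S}}\ \max_{i\le n}\|v_i^\star-h_{Y_i}\|\longrightarrow0.\tag{3}$$
They also assume that the block means converge. In that case (3) gives uniform convergence to one fixed $h^\star\in\mathcal H_{\mathbb S}$, the limit of the means.

**Metric:** We measure failure of collapse by the within-block variance $\operatorname{Var}(V)=\frac1n\sum_i\|v_i-\bar v_{Y_i}\|^2$, where $\bar v_k$ is the mean of block $k$. Our negative results take the form
$$\liminf_{n\to\infty}\operatorname{Var}(V^\star)>0.\tag{4}$$
This excludes even mean-square collapse, to any $K$ points and along any subsequence.

### 2.2 A two-block counterexample

Let $d\ge2$, $\tau=1$, $\Pi=(\frac12,\frac12)$, $\alpha_{11}=\alpha_{12}=1$ and $\alpha_{22}=0$. Then $D_1=1$ and $D_2=\frac12$. For unit vectors $h_1,h_2$ and $t=1-h_1^\top h_2\ge0$, formula (2) gives
$$F(h)=\frac t4+\log\cosh\frac t2\ge0.$$
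Hence $F_{\mathbb S}=0$.

Now work in a fixed plane. Place block 1 at $(1,0)$ and divide block 2 evenly between $(\frac45,\frac35)$ and $(\frac45,-\frac35)$. The last two points have inner product $\frac7{25}$. The loss (1) of this configuration converges almost surely to
$$\frac12\log\cosh\frac1{10}+\frac12\log\Big(\frac12+\frac14e^{1/5}+\frac14e^{-13/25}\Big)<\frac12\log(1.0051\times0.954)<-0.02.$$

**Result:** The split configuration beats every collapsed one by a fixed margin. Consequently (4) holds almost surely for every sequence of minimizers; Appendix A.5 spells out this implication.

The assumption on block means does not help. The split configuration satisfies it, and any sequence of minimizers satisfies it along a subsequence, whereas collapse fails along every subsequence.

### 2.3 Gaps in the original argument

We refer to Appendix C of the arXiv version of Maity et al. (2024).

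1. Section C.4 bounds the objective at the block means from below by its minimum over $\mathbb S^K$. The means are only known to lie in $\mathbb B^K$. The counterexample shows that this step cannot be repaired.
2. The first lemma of Section C.6 says that $\frac1n\sum_j(e_{ij}-\alpha_{Y_iY_j})\xi_j\to0$ uniformly over unit vectors $\xi_j$. Take $\xi_j=\pm u$ for a unit vector $u$, with the sign of $e_{ij}-\alpha_{Y_iY_j}$. If $Y_i=k$, the norm tends to $2\sum_l\pi_l\alpha_{kl}(1-\alpha_{kl})$, which is generally positive.
3. Section C.5 infers convergence of minimizers from uniform convergence of losses. One node changes the loss by only $O(1/n)$, so control of individual nodes needs a further argument.

## 3 Asymptotic analysis of the minimizers

The first gap identifies the hypothesis that is needed.

**Assumption 1.** $F_{\mathbb S}=F_{\mathbb B}$.

This is a deterministic condition on $(\Pi,A,\tau,d)$. It says that allowing vectors shorter than one does not improve the $K$-point problem. We do not assume that block means converge.

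**Theorem 1.** *With probability one, the following statements hold for every sequence of minimizers.*

*(a) Under Assumption 1, in any dimension $d$, the collapse (3) holds.*

*(b) If Assumption 1 fails and $d>K$, then (4) holds.*

*(c) If $L_n$ is minimized over $\mathbb B^n$ instead of $\mathbb S^n$, then, in any dimension and without Assumption 1,*
$$\min_{h\in\mathcal H_{\mathbb B}}\frac1n\sum_i\|v_i^\star-h_{Y_i}\|^2\to0.$$

Thus, for $d>K$, the conclusion of the original theorem holds if and only if Assumption 1 does.

**Outline of the proof:** Let $\mu$ be a limit of the empirical laws of $(Y_i,v_i^\star)$, with block means $g$ and limiting loss $\mathcal L(\mu)$. Jensen's inequality and optimality give
$$F_{\mathbb B}\le F(g)\le\mathcal L(\mu)\le F_{\mathbb S}.$$
Assumption 1 makes these equalities, which forces $\mu$ to be collapsed. A single node of block $k$ then faces a convex cost whose only minimizer on the sphere is $g_k$. Hence no node can stay away from its block.

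**What is simpler:** The equality case is examined in the limit, where equality is exact, so no stability theorem for minimizers is needed. Jensen's inequality is applied directly within each block, which removes the exponentially reweighted measures and auxiliary constants of the original proof. Hoeffding's inequality replaces the fourth-moment computation. Only the one-node comparison is additional, and it supplies the control of individual nodes that was missing.

## 4 Connectivity decides whether blocks collapse

Assumption 1 can often be read off from $A$ and $\tau$. The following result is proved in Appendix B.

**Proposition 2.** *The following hold for all block proportions $\Pi$.*

*(i) Let $K=2$, $d\ge2$ and $\alpha_{12}<\alpha_{kk}<e^{2/\tau}\alpha_{12}$ for $k=1,2$. Then Assumption 1 holds if and only if $\alpha_{11}=\alpha_{22}$.*

*(ii) If $d\ge K$ and $\alpha_{kk}\ge e^{2/\tau}\alpha_{kl}$ for all $l\ne k$, then Assumption 1 holds.*

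*(iii) If $K=3$, $d\ge2$, $\alpha_{13}=\alpha_{23}=0$ and $\alpha_{11}=\alpha_{22}\ge\alpha_{12}$, then Assumption 1 holds.*

**Practical implications:** By (i) and Theorem 1(b), collapse fails on an open set of assortative two-block models when $d\ge3$. This set contains the example from the introduction. By (ii), collapse holds for well-separated blocks.

Part (iii) is the pattern that Maity et al. use to explain representation harm: two linked blocks and an isolated third. When $\alpha_{11}=\alpha_{22}\ge\alpha_{12}$, their reduction to (2) is valid however small the fixed minority proportion is.

## 5 Summary and discussion

Positive expected degrees do not guarantee neural collapse on the sphere. Equality of the ball and sphere minima does guarantee it, uniformly over the nodes, and is necessary when $d>K$.

For $d\le K$ we prove sufficiency only. In every dimension, and without Assumption 1, the limit laws of the optimal representations minimize the functional (5) below. Describing its non-collapsed minimizers remains open.

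## A A proof of Theorem 1

We work on the probability-one event of Lemma 3, which is proved independently in Section A.6. Everything else is deterministic. Let $V^\star$ minimize $L_n$ over $C^n$, with $C=\mathbb S$ for parts (a) and (b) and $C=\mathbb B$ for part (c).

### A.1 The limiting loss

For a law $\mu$ on $[K]\times\mathbb B$, let $(Y,X)$ and $(Y',X')$ be independent with law $\mu$. Define
$$\mathcal L(\mu)=-\beta\,\mathbb E[w_{YY'}X^\top X']+\mathbb E\log Z_\mu(X),\qquad Z_\mu(x)=\mathbb E\,e^{\beta x^\top X'}.\tag{5}$$
On $\mathbb B$, the functions $Z_\mu$ have a common Lipschitz constant and are at least $e^{-\beta}$. Weak convergence of $\mu$ therefore implies uniform convergence of $\log Z_\mu$, so $\mathcal L$ is weakly continuous.

Write $\mu_V=\frac1n\sum_i\delta_{(Y_i,v_i)}$. By Lemma 3, $L_n(V)=\mathcal L(\mu_V)+o(1)$ uniformly in $V$.

Call a law on $[K]\times C$ *admissible* if its first marginal is $\Pi$. By compactness, every subsequence of $\mu_{V^\star}$ has a further subsequence converging to an admissible law $\mu$. We call such a $\mu$ a *limit law*.

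Every admissible $\nu$ is the limit of $\mu_V$ for some configurations $V\in C^n$: fill block $k$ from a sequence of points equidistributed for $\nu(\cdot\mid Y=k)$. (We will only need one or two atoms per block.) Passing to the limit in $L_n(V^\star)\le L_n(V)$ gives
$$\mathcal L(\mu)\le\mathcal L(\nu)\quad\text{for every limit law }\mu\text{ and every admissible }\nu.\tag{6}$$
Taking for $\nu$ the law of $(Y,h_Y)$ with $h\in\mathcal H_C$ yields $\mathcal L(\mu)\le F_C$.

### A.2 A lower bound and its equality case

Let $\mu$ be admissible, with block means $g_k=\mathbb E[X\mid Y=k]\in\mathbb B$. We claim that
$$\mathcal L(\mu)\ge F(g),\quad\text{with equality only if }X=g_Y\text{ almost surely.}\tag{7}$$
By independence, the first terms of $\mathcal L(\mu)$ and $F(g)$ coincide. Jensen's inequality within each block gives $Z_\mu\ge Z_g$. Since $\log Z_g$ is convex,
$$\mathbb E\log Z_\mu(X)\ge\mathbb E\log Z_g(X)\ge\sum_k\pi_k\log Z_g(g_k).$$
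This proves the inequality.

Suppose equality holds, and let $T_k$ be the support of $X$ given $Y=k$. The continuous functions $Z_\mu$ and $Z_g$ then agree on $T_k$. Strict convexity of the exponential gives
$$x^\top(x'-g_k)=0\quad\text{for all }x,x'\in T_k.$$
Averaging over $x$ gives $g_k^\top(x'-g_k)=0$. Subtracting and taking $x=x'$ gives $\|x'-g_k\|^2=0$, which proves (7).

### A.3 Collapse in mean square

In parts (a) and (c) we have $F_C=F_{\mathbb B}$. For a limit law $\mu$ with block means $g$,
$$F_{\mathbb B}\le F(g)\le\mathcal L(\mu)\le F_C=F_{\mathbb B}.$$
Hence $g$ minimizes $F$ over $\mathbb B^K$, and $X=g_Y$ by (7). Since $X\in C$, we have $g\in\mathcal H_C$. Along the subsequence defining $\mu$,
$$\frac1n\sum_j\|v_j^\star-g_{Y_j}\|^2\longrightarrow\mathbb E\|X-g_Y\|^2=0.\tag{8}$$
Every subsequence has a further subsequence of this kind, so (c) follows.

### A.4 Collapse of every node

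Suppose that Assumption 1 holds and (3) fails. Choose a subsequence on which the left side of (3) is bounded away from zero, and refine it so that (8) holds. After refining again, there are a block $k$ and nodes $i=i_n$ in that block with $v_i^\star\to x\in\mathbb S$ and $x\ne g_k$.

Write $Z_n=Z_{\mu_{V^\star}}$, and let $V^z$ be $V^\star$ with $v_i^\star$ replaced by $z\in\mathbb S$. In row $i$ of (1), the argument of the logarithm becomes $Z_n(z)+O(1/n)$. In each row $j\ne i$, the logarithm changes by
$$\frac{e^{\beta z^\top v_j^\star}-e^{\beta v_i^{\star\top}v_j^\star}}{nZ_n(v_j^\star)}+O(n^{-2}),$$
uniformly in $j$. Lemma 3 gives $\max_j1/N_j=O(1/n)$. Summing the changes, we obtain
$$0\le n\big(L_n(V^z)-L_n(V^\star)\big)=\phi_n(z)-\phi_n(v_i^\star)+O(1/n),\tag{9}$$
where
$$\phi_n(z)=-\beta\sum_je_{ij}\Big(\frac1{N_i}+\frac1{N_j}\Big)z^\top v_j^\star+\log Z_n(z)+\frac1n\sum_j\frac{e^{\beta z^\top v_j^\star}}{Z_n(v_j^\star)}.$$

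Every sum here has weights $O(1/n)$. By (8), replacing each $v_j^\star$ by $g_{Y_j}$ therefore changes $\phi_n$ by $o(1)$, uniformly on $\mathbb B$. The edge counts (12) of Lemma 3 then show that $\phi_n$ converges uniformly to
$$\phi(z)=-\beta\sum_l\pi_l(w_{kl}+w_{lk})z^\top g_l+\log Z_g(z)+\sum_l\pi_l\frac{e^{\beta z^\top g_l}}{Z_g(g_l)}.$$
Taking $z=g_k$ in (9) yields $\phi(x)\le\phi(g_k)$.

On the other hand, differentiating (2) gives $\nabla_{h_k}F(g)=\pi_k\nabla\phi(g_k)$. Since $g$ minimizes $F$ over the convex set $\mathbb B^K$,
$$\nabla\phi(g_k)^\top(x-g_k)\ge0.$$
Every term of $\phi$ is convex. The term $l=k$ of its last sum is strictly convex on the segment from $g_k$ to $x$, because $g_k^\top x<1=g_k^\top g_k$. Hence $\phi(x)>\phi(g_k)$, a contradiction. This proves (a).

### A.5 The converse

Let $C=\mathbb S$. We first show that
$$\text{(4) holds whenever some admissible }\nu\text{ has }\mathcal L(\nu)<F_{\mathbb S}.\tag{10}$$
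Along a subsequence defining a limit law, $\operatorname{Var}(V^\star)\to\mathbb E\|X-g_Y\|^2$. If (4) fails, some limit law $\mu$ therefore has $X=g_Y$ with $g\in\mathbb S^K$. Then $\mathcal L(\mu)=F(g)\ge F_{\mathbb S}>\mathcal L(\nu)$, contradicting (6). This proves (10) and completes the counterexample of Section 2.2.

Next, write $F(h)=f(G(h))$, where $G(h)=(h_k^\top h_l)_{k,l}$ and
$$f(G)=\sum_k\pi_k\Big[-\beta\sum_l\pi_lw_{kl}G_{kl}+\log\sum_l\pi_le^{\beta G_{kl}}\Big].\tag{11}$$
The function $f$ is convex. Suppose that $\Delta=F_{\mathbb S}-F_{\mathbb B}>0$ and $d>K$. Choose $h\in\mathcal H_{\mathbb S}$, $b\in\mathcal H_{\mathbb B}$ and $t\in(0,1)$.

The positive semidefinite matrix $G_t=(1-t)G(h)+tG(b)$ is the Gram matrix of some $m_1,\dots,m_K\in\mathbb R^{d-1}$. Its diagonal entries lie in $[1-t,1]$, so $s_k=(1-\|m_k\|^2)^{1/2}\le\sqrt t$.

Let $Y\sim\Pi$, let $\sigma$ be an independent uniform sign, and let $\nu$ be the law of $(Y,X)$ with $X=(m_Y,\sigma s_Y)\in\mathbb S$. Its block means are $(m_k,0)$, and
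$$Z_\nu(X)=\sum_l\pi_le^{\beta m_Y^\top m_l}\cosh(\beta s_Ys_l).$$
Consequently,
$$\mathcal L(\nu)\le f(G_t)+\log\cosh(\beta t)\le F_{\mathbb S}-t\Delta+\tfrac12\beta^2t^2.$$
For small $t$ this is below $F_{\mathbb S}$, and (10) proves (b). ∎

### A.6 The concentration lemma

**Lemma 3.** *Almost surely, the block proportions converge to $\Pi$,*
$$\max_{i,l}\Big|\frac1n\sum_{j:Y_j=l}e_{ij}-\pi_l\alpha_{Y_il}\Big|\to0,\qquad\max_i\Big|\frac{N_i}n-D_{Y_i}\Big|\to0,\tag{12}$$
*and $\sup_{V\in\mathbb B^n}|L_n(V)-\mathcal L(\mu_V)|\to0$.*

*Proof.* We use Hoeffding's (1963) inequality: a sum of at most $m$ independent variables, each confined to an interval of length $c$, deviates from its mean by more than $r$ with probability at most $2e^{-2r^2/(mc^2)}$.

Apply it to the $K$ block sizes and, conditionally on the labels, to the $nK$ edge counts in (12) with loops omitted. The probability that any of these deviates by more than $\varepsilon n$ is at most $2K(n+1)e^{-2\varepsilon^2n}$. The Borel–Cantelli lemma gives the convergence of the proportions and the first limit in (12). Summing over $l$ gives the second.

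Put $R_{ij}=e_{ij}-\alpha_{Y_iY_j}$. For fixed $s,t\in\{-1,1\}^n$, the sum $\sum_{i<j}R_{ij}(s_it_j+s_jt_i)$ exceeds $\varepsilon n^2$ in absolute value with probability at most $2e^{-\varepsilon^2n^2}$. There are $4^n$ such pairs, and the diagonal terms contribute at most $n$. A bilinear form on a product of cubes attains its extremes at vertices, so Borel–Cantelli gives
$$\eta_n:=\frac1{n^2}\max_{s,t\in[-1,1]^n}\Big|\sum_{i,j}R_{ij}s_it_j\Big|\to0\quad\text{almost surely.}$$

The logarithmic terms of $L_n(V)$ and $\mathcal L(\mu_V)$ are identical. Therefore
$$L_n(V)-\mathcal L(\mu_V)=-\frac\beta{n^2}\sum_{i,j}\Big[e_{ij}\Big(\frac n{N_i}-\frac1{D_{Y_i}}\Big)+\frac{R_{ij}}{D_{Y_i}}\Big]v_i^\top v_j.$$
The first part tends to zero uniformly in $V$ by (12). Expanding $v_i^\top v_j$ into its $d$ coordinates bounds the second part by $\beta d\,\eta_n/\min_kD_k$. ∎

## B A proof of Proposition 2

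Put $P_{kl}=\pi_lw_{kl}$, so that each row of $P$ sums to one.

### B.1 Two blocks

Let $t_k=G_{kk}-G_{12}$. Writing $l$ for the block other than $k$, formula (11) becomes
$$f(G)=\pi_1f_1(t_1)+\pi_2f_2(t_2),\qquad f_k(t)=\beta P_{kl}t+\log(\pi_k+\pi_le^{-\beta t}).$$
Each $f_k$ is strictly convex, with its minimum at $\theta_k=\tau\log(\alpha_{kk}/\alpha_{12})\in(0,2)$. Unit vectors realize exactly the pairs with $t_1=t_2\in[0,2]$.

If $\alpha_{11}=\alpha_{22}$, unit vectors minimize both terms at once, so Assumption 1 holds.

Otherwise, say $\theta_2<\theta_1$. The optimum on the sphere has $t_1=t_2\in(\theta_2,\theta_1)$, so its Gram matrix is positive definite. Decreasing $G_{22}$ slightly gives the Gram matrix of two vectors in $\mathbb B$. This leaves $t_1$ unchanged and strictly decreases $f_2(t_2)$. Hence $F_{\mathbb B}<F_{\mathbb S}$, which proves (i).

### B.2 A sufficient condition

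Let $G^\star$ minimize $f$ over the positive semidefinite matrices with unit diagonal. Treating the entries as separate variables,
$$\partial_{kl}f(G^\star)=\beta\pi_k(Q_{kl}-P_{kl}),\qquad Q_{kl}=\frac{\pi_le^{\beta G^\star_{kl}}}{\sum_m\pi_me^{\beta G^\star_{km}}}.$$
We claim that Assumption 1 holds if $\operatorname{rank}G^\star\le d$ and
$$\alpha_{kl}\le\alpha_{kk}e^{\beta(G^\star_{kl}-1)}\quad\text{for all }k,l.\tag{13}$$

Multiplying (13) by $\pi_l$ and summing over $l$ gives $Q_{kk}\le P_{kk}$, so $\partial_{kk}f(G^\star)\le0$. Let $G$ be the Gram matrix of any $K$ vectors in $\mathbb B$, and let $\bar G$ be $G$ with its diagonal raised to one. Then $\bar G$ is positive semidefinite. Convexity of $f$ and optimality of $G^\star$ give
$$f(G)-f(G^\star)\ge\langle\nabla f(G^\star),\bar G-G^\star\rangle+\sum_k\partial_{kk}f(G^\star)(G_{kk}-1)\ge0.$$
By the rank condition, $G^\star$ is realized by vectors in $\mathbb S$. This proves the claim.

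Part (ii) follows, since $G^\star_{kl}\ge-1$ and $\operatorname{rank}G^\star\le K\le d$.

### B.3 Three blocks

In (iii), the off-diagonal entries of $P$ in the third row and column vanish. The corresponding partial derivatives of $f$ are therefore positive. If $G^\star$ were positive definite, decreasing $G^\star_{13}=G^\star_{31}$ slightly would improve it. Hence $\operatorname{rank}G^\star\le2\le d$.

Condition (13) can fail only if $r=e^{\beta(G^\star_{12}-1)}$ is smaller than $a=\alpha_{12}/\alpha_{11}\le1$. In that case $G^\star_{12}<1$ and
$$Q_{12}\le\frac{\pi_2r}{\pi_1+\pi_2r}<\frac{\pi_2a}{\pi_1+\pi_2a}=P_{12}.$$
Likewise $Q_{21}<P_{21}$.

Now move $G^\star$ toward the Gram matrix of $(u,u,-u)$, where $u$ is a unit vector. This preserves the diagonal, strictly increases $G_{12}$, and does not increase $G_{13}$ or $G_{23}$. The directional derivative of $f$ is thus negative, contradicting optimality. So (13) holds, which proves (iii). ∎
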